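# Conditional Log-Concavity of φ⁴ Fields at the Critical Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Coarse-to-fine generative models appear to sample critical physical fields without slowing down. Guth, Lempereur, Bruna and Mallat proposed an explanation: the distribution is a product of a few strongly log-concave conditional distributions. For the $\varphi^4$ model, they proved this property only at high frequencies. We establish it at all scales, at the critical temperature and for every conditioning, above the upper critical dimension. On any graph, a ferromagnetic $\varphi^4$ field with $N$ pixels and square-summable correlations has an orthogonal factorization into $O(\log N)$ conditionals with a uniform log-Sobolev constant. They are strongly log-concave if the one-pixel histograms are. This covers critical lattices of dimension $d\ge5$, critical images with long-range interactions and, with polylogarithmically many factors, $d=4$. At weak coupling, slightly noisy wavelet decompositions have the same property. In the ordered phase, we prove that no orthogonal projectors give a short factorization.

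## 1. Introduction

At a phase transition, the energy of a physical field is not convex, its correlations extend over the whole domain, and Langevin sampling becomes slow. Guth et al. (2023) introduced conditionally strongly log-concave (CSLC) models to recover the guarantees of convexity in this situation. They split the field with orthogonal projectors and require each component to be strongly log-concave given the coarser ones. Their learning and sampling bounds assume that such a factorization exists, with a moderate number of factors.

Their main example is the critical $\varphi^4$ field. They prove conditional log-concavity at frequencies where the kinetic energy exceeds the negative curvature of the potential. A fixed fraction of the frequencies lies below this threshold, including all those responsible for critical slowing down. For these, the evidence is numerical or relies on self-similarity. This paper proves that complete and short factorizations exist at a critical point, and that they cease to exist beyond it.

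**Guarantees for ferromagnets.** The closest work is that of Bauerschmidt and Dagallier (2024a,b). They combine a correlation inequality of Ding et al. (2023) with the Perron–Frobenius theorem to bound Hessians along a Gaussian renormalization flow, and we borrow this combination. It gives global log-Sobolev constants, which deteriorate polynomially near the critical point when $d\ge5$. Wainwright (2025) reduces diffusion sampling to a sequence of log-concave problems. Both approaches add noise to the whole field, whereas an orthogonal factorization conditions on exact values. Such conditioning can create new phase transitions (van Enter et al., 1993). Rigorous block-spin renormalization (Gawędzki and Kupiainen, 1985) controls weakly coupled critical fields, but it treats large fields separately and does not give convexity for every conditioning.

**Coarse-to-fine sampling.** Marchand et al. (2022) prove that wavelet conditionals of Gaussian fields are well conditioned. For critical $\varphi^4$ fields, fast sampling has been observed with wavelets (Marchand et al., 2022; Lempereur and Mallat, 2024), subsampling (Singha et al., 2026) and block constraints (Bachtis, 2026). To our knowledge, log-concavity at all scales has not been proved for any of these decompositions.

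**Depth of a factorization.** We call depth the number of conditional factors. The table summarizes our bounds for the nearest-neighbor model on a cube of side $L$, at inverse temperature $\beta$. Each factor must have a log-Sobolev constant bounded below independently of $L$.

| Regime | Achieved by subsampling | Required for all orthogonal projectors |
|---|---|---|
| $\beta<\beta_c$ | $O(1)$ | |
| $\beta=\beta_c$, $d\ge5$ | $O(\log L)$ | $\Omega(\log L/\log\log L)$ if CSLC |
| $\beta=\beta_c$, $d=4$ | $O(\log^3L\,\log\log L)$ | same |
| $\beta=\beta_c$, $d=2,3$ | $O(L)$ | same |
| $\beta>\beta_c$ | $O(L^{d-1})$ | $\Omega(L^{d-1}/\log L)$ |

The upper bounds hold at every coupling strength. For weak coupling, $d\ge3$ and $\beta\le\beta_c$, the factors are strongly log-concave.

Section 2 treats ferromagnets on arbitrary graphs. Section 3 specializes to lattices and wavelets, and Section 4 gives lower bounds. Our contributions are the following.

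- A logarithmic bound on the depth in terms of two measurable statistics, the covariance and the one-pixel histogram (Theorem 2.2). It yields exact CSLC factorizations of critical $\varphi^4$ fields (Theorem 3.1).
- Bounded condition numbers at all scales for noisy wavelet decompositions of weakly coupled critical fields (Theorem 3.2).
- Nearly matching lower bounds, valid for all orthogonal projectors (Theorem 4.1).

We do not obtain logarithmic depth for the two-dimensional nearest-neighbor model simulated by Guth et al., and we do not treat wavelets without noise.

## 2. Subsampling Factorizations of Ferromagnets

Section 2.1 defines the factorizations and Section 2.2 computes their worst curvature. Section 2.3 states the main theorem, from which Section 2.4 derives a sampling bound. Proofs are in Appendix B.

### 2.1 Energies and Factorizations

Let $\Lambda$ be a set of $N\ge3$ pixels. We consider $p(x)\propto e^{-E(x)}$ on $\mathbb R^\Lambda$, with

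$$E(x)=\sum_i U(x_i)-\frac12x^{\mathrm T}Ax,\qquad U(t)=\frac g4t^4+\frac a2t^2. \tag{1}$$

Here $g>0$ and $a\in\mathbb R$. The matrix $A$ is symmetric, with nonnegative entries, zero diagonal and row sums at most $\kappa$. This is a scalar potential energy with kinetic term $\kappa\,\mathrm{Id}-A$.

An orthogonal factorization of depth $J$ starts from $x^{(0)}=x$ and splits each $x^{(j-1)}$ into orthogonal components $x^{(j)}$ and $\bar x^{(j)}$. We take $x^{(J)}$ to be empty, so that the coarsest factor is also controlled:

$$p(x)=\prod_{j=1}^Jp(\bar x^{(j)}\mid x^{(j)}).$$

It is a *subsampling* factorization if $x^{(j)}=x_{S_j}$ for sets of pixels $\Lambda=S_0\supset\dots\supset S_J=\emptyset$. Then $\bar x^{(j)}=x_{D_j}$, where $D_j=S_{j-1}\setminus S_j$.

**Definition 2.1.** A factorization is *$\alpha$-CSLC* if $-\nabla^2_{\bar x^{(j)}}\log p(\bar x^{(j)}\mid x^{(j)})\succeq\alpha\,\mathrm{Id}$ everywhere, for all $j$. It is *$\alpha$-LS* if every conditional $\pi=p(\cdot\mid x^{(j)})$ satisfies the log-Sobolev inequality $\mathrm{KL}(\cdot\,\|\,\pi)\le\mathrm{FI}(\cdot\,\|\,\pi)/(2\alpha)$, where $\mathrm{FI}$ is the relative Fisher information.

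By the Bakry–Émery criterion, $\alpha$-CSLC implies $\alpha$-LS.

### 2.2 The Worst Conditioning Is Zero

Let $\Gamma$ be the covariance of $p$. For $S\subset\Lambda$, let $\Gamma^S$ be the covariance given $x_S=0$, whose rows and columns in $S$ vanish. We say that the pixels of $S$ are *pinned*.

**Proposition 2.1 (Worst curvature).** Let $S$ and $D$ be disjoint, and let $W=(A+A\Gamma^{S\cup D}A)_{DD}$. For all $x_S$ and $x_D$,

$$\lambda_{\min}\big(-\nabla^2_{x_D}\log p(x_D\mid x_S)\big)\ge a-\|W\|,$$

with equality when $x_S=0$ and $x_D=0$.

Guth et al. test log-concavity numerically at zero detail coefficients, which they expect to be adversarial. For subsampling, the Hessian at the zero field is an exact certificate. The problem is then to choose the sets $S_j$.

### 2.3 Logarithmic Depth under a Bubble Condition

Let $p_k$ be the density of the pixel $x_k$. We define

$$B=\max\Big(2,\ \max_i\sum_k\Gamma_{ik}^2\Big),\qquad \tau=\min_k\inf_t\,\big(-\log p_k\big)''(t).$$

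The sum in $B$ is called the bubble diagram. For a stationary field, it is the mean square of the power spectrum. It can remain bounded while the largest eigenvalue of $\Gamma$ diverges.

**Theorem 2.2 (Logarithmic depth).** There are $\alpha_0,C>0$, depending only on $(g,a,\kappa)$, such that:

1. The distribution $p$ has an $\alpha_0$-LS subsampling factorization of depth
$$J\le C\,B^2\log B\,\log N.$$
2. If $\tau>0$, it has a $(\tau/2)$-CSLC subsampling factorization of depth
$$J\le C\,(1+\tau^{-1})\,B^2\log B\,\log N.$$

The theorem assumes neither weak coupling nor translation invariance. The histogram condition in part 2 is necessary for stationary fields, because each pixel of $D_J$ is a marginal of a strongly log-concave distribution. The next proposition verifies it at weak coupling.

**Proposition 2.3 (Log-concave histograms).** Let $Q=\max_i\sum_k\Gamma_{ik}^4$. If $6g(1+\kappa^4Q)\sqrt Q\le1$, then $\tau\ge Q^{-1/4}/2$.

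The proof of Theorem 2.2 balances two effects. Suppose that $S$ has been generated and that $\|\Gamma^S\|\approx\lambda$. A random set $D$ of density about $1/\lambda$ is sparse enough for its pixels to interact weakly. Under the bubble condition, it is also dense enough that pinning it halves $\lambda$. This second fact is the central estimate. We derive it from an inequality of Aizenman and Graham (1983), by following the trace of a high power of $\Gamma^S$.

Such trace potentials are used in stochastic localization (Eldan, 2013). For Gaussian fields, weakly interacting blocks also underlie the sparsified Cholesky factorization of Kyng et al. (2016).

### 2.4 Sampling Guarantees

**Corollary 2.4.** Consider an $\alpha$-LS subsampling factorization. Sample each factor, from coarse to fine, by a Langevin diffusion of duration $T$ that starts from white noise and uses the exact conditional score. The output law $\hat p$ satisfies

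$$\mathrm{TV}(\hat p,p)\le C\,J\,N^{3/2}\alpha^{-1/2}e^{-\alpha T},$$

where $C$ depends only on $(g,a,\kappa)$.

When $B$ is bounded, an error $\epsilon$ is thus reached in total diffusion time $O(\log N\,\log(N/\epsilon))$. Part 2 of the theorem also bears on learning. The score matching bounds of Guth et al. require strongly log-concave conditional models, and the true conditionals then satisfy this constraint.

## 3. Conditional Log-Concavity of Critical Fields

We now take for $\Lambda$ a cube of side $L$ in $\mathbb Z^d$, with $d\ge2$ and free boundary conditions. We consider two kinds of couplings:

- nearest-neighbor, $A_{ik}=\beta\,1_{|i-k|_1=1}$, for which we set $\eta=2$;
- long-range, $A_{ik}=\beta\,|i-k|_1^{-d-\eta}$ for $i\neq k$, with $0<\eta<2$.

In both cases the kinetic energy behaves like $|\omega|^\eta$ at low frequencies. Spontaneous magnetization appears above a critical value $\beta_c$, and the upper critical dimension is $2\eta$. Proofs are in Appendix C.

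### 3.1 Depth Across the Phase Transition

**Theorem 3.1.** Fix $(d,\eta,g,a,\beta)$. There are $\alpha,C>0$ such that, for all large $L$, $p$ has an $\alpha$-LS subsampling factorization of depth at most

1. $C$, if $\beta<\beta_c$;
2. $C\log L$, if $\beta\le\beta_c$ and $d>2\eta$.

For nearest-neighbor couplings, one can also achieve a depth of at most

3. $C\log^3L\,\log\log L$, if $\beta\le\beta_c$ and $d=4$;
4. $CL$, if $\beta\le\beta_c$ and $d=3$;
5. $CL^{d-1}$, for every $\beta$ and $d$.

In cases 2–4, the constants are uniform in $\beta\le\beta_c$. In these cases, if $a>0$ and $g\le g_0(d,\eta,a)$, the factorization can be chosen $\alpha$-CSLC.

The threshold $g_0>0$ does not depend on $L$. Case 2 includes two-dimensional images with $\eta<1$.

Weak coupling does not make the critical energy convex. For nearest neighbors, $2d\beta_c>a$ for every $g>0$ (Bauerschmidt and Dagallier, 2024a, Section 3), so $\nabla^2E(0)$ has negative eigenvalues when $L$ is large. Moreover $\|\Gamma\|\ge cL$ at $\beta_c$, by (14) below. A direct Langevin diffusion therefore has relaxation time at least $cL$. For $d\ge5$, Corollary 2.4 samples the same field in time $O(\log^2L)$.

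### 3.2 Wavelet Decompositions

Let $L=2^J$. Let $P_j$ be the orthogonal projector onto the wavelet approximation space at scale $2^j$, with $P_0=\mathrm{Id}$ and $P_{J+1}=0$. We only use that these spaces are nested and satisfy the following condition, for some $c_w>0$.

**(W)** If $P_jf=0$, then $f$, extended by zero to $\mathbb Z^d$, has at most a quarter of its energy at frequencies $|\omega|\le c_w2^{-j}$.

Appendix C checks (W) for Haar and periodized Daubechies wavelets. We add noise as in the Gaussian block-spin transformation of Bell and Wilson (1975). With $m_j=M2^{-j\eta}$ and independent standard Gaussian vectors $z^{(j)}$, let

$$y^{(0)}=x+m_0^{-1/2}z^{(0)},\qquad y^{(j)}=P_j\Big(y^{(j-1)}+(m_j^{-1}-m_{j-1}^{-1})^{1/2}z^{(j)}\Big).$$

Thus $y^{(j)}$ is $P_jx$ plus a white noise of variance $2^{j\eta}/M$ in the range of $P_j$. Wavelet coefficients of the critical Gaussian field have a variance of order $2^{j\eta}$, so $1/M$ measures the relative noise level.

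**Theorem 3.2 (One factor per octave).** Assume $d>2\eta$, $a>0$ and (W). For every sufficiently large $M$ there are $g_0,c>0$, independent of $L$, with the following property. If $g\le g_0$ and $\beta\le\beta_c$, then $-\nabla_x^2\log p(x\mid y^{(0)})\succeq\mathrm{Id}$, and for $1\le j\le J+1$,

$$c\,m_j\,\mathrm{Id}\ \preceq\ -\nabla^2_{y^{(j-1)}}\log p(y^{(j-1)}\mid y^{(j)})\ \preceq\ c^{-1}m_j\,\mathrm{Id}$$

for all $y^{(j-1)}$ and $y^{(j)}$.

The critical field is thus an exact marginal of a chain of strongly log-concave conditionals, of total dimension $O(N)$. The condition numbers of the wavelet factors are bounded independently of the scale and of the image size.

## 4. Lower Bounds for Arbitrary Projectors

One may hope that better projectors give short factorizations at every temperature. The next theorem, proved in Appendix D, shows that they do not.

**Theorem 4.1.** Consider nearest-neighbor couplings, with $d\ge2$ and fixed $(g,a,\beta)$. There is $c>0$ such that the following holds for all large odd $L$, all $\alpha\in(0,1]$ and all orthogonal factorizations.

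1. If $\beta>\beta_c$ and the factorization is $\alpha$-LS, then $J\ge c\,L^{d-1}/\log(L/\alpha)$.
2. If $\beta=\beta_c$ and it is $\alpha$-CSLC, then $J\ge c\log L/\log(\alpha^{-1}\log L)$.

In the ordered phase, a wavelet packet decomposition with $O(\log L)$ levels must therefore have $\alpha\le\exp(-c'L^{d-1}/\log L)$. This includes $d=2$. It is compatible with the low-temperature experiments of Guth et al., whose training samples are restricted to one phase. At the critical point, the CSLC depth of Theorem 3.1 is optimal for $d\ge5$, up to a factor $\log\log L$.

## 5. Discussion

Above the upper critical dimension, critical $\varphi^4$ fields factorize into logarithmically many rapidly mixing conditionals, which are strongly log-concave at weak coupling. Orthogonal factorizations can thus remove critical slowing down. They cannot remove the barrier between two phases.

Our sampling bound counts diffusion time given the conditional scores. It does not bound the cost of learning or evaluating them.

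Two questions remain open. One is to remove the noise in Theorem 3.2: an exact constraint on local averages destroys the ferromagnetic structure that we use. The other is to reach polylogarithmic depth for nearest neighbors in $d=2,3$. Heuristically, pinning a density $\rho$ of pixels leaves $\|\Gamma^S\|\approx\rho^{-\gamma}$, where $\gamma$ is the susceptibility exponent. The balance of Section 2.3 needs $\gamma=1$. We therefore expect averaging projectors, such as wavelets, to be necessary below four dimensions.

## References

Aizenman, M., Barsky, D., and Fernández, R. The phase transition in a general class of Ising-type models is sharp. *J. Stat. Phys.* 47, 1987.

Aizenman, M. and Graham, R. On the renormalized coupling constant and the susceptibility in $\varphi^4_4$ field theory and the Ising model in four dimensions. *Nucl. Phys. B* 225, 1983.

Bachtis, D. Exact and near-exact inverse renormalization group with constrained Monte Carlo. arXiv:2611.07641, 2026.

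Bauerschmidt, R. and Dagallier, B. Log-Sobolev inequality for the $\varphi^4_2$ and $\varphi^4_3$ measures. *Comm. Pure Appl. Math.* 77, 2024a. arXiv:2202.02295.

Bauerschmidt, R. and Dagallier, B. Log-Sobolev inequality for near critical Ising models. *Comm. Pure Appl. Math.* 77, 2024b.

Bell, T. and Wilson, K. Finite-lattice approximations to renormalization groups. *Phys. Rev. B* 11, 1975.

Berman, K., Halpern, H., Kaftal, V., and Weiss, G. Matrix norm inequalities and the relative Dixmier property. *Integral Equations Operator Theory* 11, 1988.

Brascamp, H. and Lieb, E. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.

Brydges, D., Fröhlich, J., and Spencer, T. The random walk representation of classical spin systems and correlation inequalities. *Comm. Math. Phys.* 83, 1982.

Ding, J., Song, J., and Sun, R. A new correlation inequality for Ising models with external fields. *Probab. Theory Relat. Fields* 186, 2023.

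Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.

van Enter, A., Fernández, R., and Sokal, A. Regularity properties and pathologies of position-space renormalization-group transformations. *J. Stat. Phys.* 72, 1993.

Fernández, R., Fröhlich, J., and Sokal, A. *Random Walks, Critical Phenomena, and Triviality in Quantum Field Theory.* Springer, 1992.

Fröhlich, J., Israel, R., Lieb, E., and Simon, B. Phase transitions and reflection positivity I. *Comm. Math. Phys.* 62, 1978.

Fröhlich, J., Simon, B., and Spencer, T. Infrared bounds, phase transitions and continuous symmetry breaking. *Comm. Math. Phys.* 50, 1976.

Gawędzki, K. and Kupiainen, A. Massless lattice $\varphi^4_4$ theory. *Comm. Math. Phys.* 99, 1985.

Gunaratnam, T., Panagiotis, C., Panis, R., and Severo, F. The supercritical phase of the $\varphi^4$ model is well behaved. arXiv:2501.05353, 2025.

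Guth, F., Lempereur, E., Bruna, J., and Mallat, S. Conditionally strongly log-concave generative models. *ICML*, 2023.

Kyng, R., Lee, Y. T., Peng, R., Sachdeva, S., and Spielman, D. Sparsified Cholesky and multigrid solvers for connection Laplacians. *STOC*, 2016.

Lempereur, E. and Mallat, S. Hierarchic flows to estimate and sample high-dimensional probabilities. arXiv:2405.03468, 2024.

Lieb, E. A refinement of Simon's correlation inequality. *Comm. Math. Phys.* 77, 1980.

Marchand, T., Ozawa, M., Biroli, G., and Mallat, S. Wavelet conditional renormalization group. arXiv:2207.04941, 2022.

Otto, F. and Reznikoff, M. A new criterion for the logarithmic Sobolev inequality and two applications. *J. Funct. Anal.* 243, 2007.

Panis, R. Triviality of the scaling limits of critical Ising and $\varphi^4$ models with effective dimension at least four. arXiv:2309.05797, 2023.

Simon, B. Correlation inequalities and the decay of correlations in ferromagnets. *Comm. Math. Phys.* 77, 1980.

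Simon, B. and Griffiths, R. The $(\varphi^4)_2$ field theory as a classical Ising model. *Comm. Math. Phys.* 33, 1973.

Singha, A., Kauffmann, J., Cellini, E., Jansen, K., and Nakajima, S. Scalable generative sampling and multilevel estimation for lattice field theories near criticality. arXiv:2604.10209, 2026.

Tropp, J. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

Wainwright, M. Fast score-based sampling via log-concave reductions. arXiv:2512.24152, 2025.

# Appendices

Between matrices, $\le$ is the entrywise order and $\preceq$ is the order of quadratic forms. We often use that $0\le H\le H'$ implies $\|H\|\le\|H'\|$. In Appendices A and B, constants depend only on $(g,a,\kappa)$.

## A. Correlation Inequalities

An external field $h$ adds $-h^{\mathrm T}x$ to the energy (1). Conditioning on $x_S$ gives a model of the same form on $\Lambda\setminus S$, with an external field that vanishes if $x_S=0$. We use the following known results. See Fernández et al. (1992) for the classical ones.

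**Griffiths.** If $h\ge0$, monomials have nonnegative expectations and covariances. Hence moments increase with $A$ and $h$, and decrease with $a$. In particular, $0\le\Gamma^{S'}\le\Gamma^S\le\Gamma$ when $S\subset S'$.

**Ding–Song–Sun** (for $\varphi^4$, Bauerschmidt and Dagallier, 2024a, Proposition 2.4). For every $h\in\mathbb R^\Lambda$, the covariance $\Sigma_h$ satisfies

$$0\le\Sigma_h\le\Sigma_0. \tag{2}$$

**Lee–Yang** (Simon and Griffiths, 1973). If $h=0$ and $Y$ is a nonnegative combination of pixels, all zeros of $t\mapsto\mathbb E e^{tY}$ are purely imaginary.

**Lebowitz and Aizenman–Graham.** If $h=0$, the fourth cumulants satisfy

$$0\le-u_4(i,l,k,k')\le3g\sum_w\mathrm{Cov}(x_ix_l,x_w^2)\,\Gamma_{wk}\Gamma_{wk'}. \tag{3}$$

We indicate where the constant comes from. For Ising spins $\xi$ with couplings $I_{uv}\ge0$, the inequality of Aizenman and Graham (1983) gives

$$|u_4(1,2,3,4)|\le\sum_{u,v}I_{uv}\mathrm{Cov}(\xi_1\xi_2,\xi_u\xi_v)\langle\xi_v\xi_3\rangle\langle\xi_v\xi_4\rangle+\langle\xi_1\xi_2\rangle\sum_{v=1,2}\langle\xi_v\xi_3\rangle\langle\xi_v\xi_4\rangle .$$

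Simon and Griffiths obtain (1), with convergence of all moments, by replacing each pixel with $c_n$ times a sum of $n$ exchangeable spins. Here $c_n=(3gn^3)^{-1/4}$. The couplings are $(1+O(n^{-1/2}))/n$ within a pixel and $c_n^2A_{ik}$ between pixels. Sum the Ising inequality over four pixels and multiply by $c_n^4$. Pairs $u,v$ inside one pixel give the right side of (3), since $(n^3c_n^4)^{-1}=3g$. All other terms carry a factor $(nc_n)^{-2}\to0$.

**Two consequences.** We have $\mathrm{Cov}(x_ix_l,x_k^2)=2\Gamma_{ik}\Gamma_{kl}+u_4(i,l,k,k)$. Summing (3) over $k=k'$ therefore gives

$$\frac{(\Gamma^2)_{il}}{1+3gB}\le\frac12\sum_k\mathrm{Cov}(x_ix_l,x_k^2)\le(\Gamma^2)_{il}. \tag{4}$$

This remains true, with the same $B$, after pinning pixels or increasing $a$.

Integration by parts gives $g\,\mathbb Ex_i^4+a\Gamma_{ii}=1+\sum_kA_{ik}\Gamma_{ik}$. At a pixel of largest variance, it implies $g\Gamma_{ii}^2\le1+(\kappa+|a|)\Gamma_{ii}$. All entries of $\Gamma$ are thus bounded by a constant $\sigma^2$.

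## B. Proofs of Section 2

### B.1 Proof of Proposition 2.1

Let $\Sigma(x)$ be the covariance given $x_{S\cup D}$. Differentiating the marginal density twice gives

$$-\nabla^2_{x_D}\log p(x_D\mid x_S)=\mathrm{diag}(a+3gx_k^2)_{k\in D}-W(x),\qquad W(x)=(A+A\Sigma(x)A)_{DD}. \tag{5}$$

By (2), $0\le W(x)\le W(0)=W$, which gives the lower bound. Equality holds at zero because the largest eigenvalue of a symmetric nonnegative matrix is its norm. ∎

Taking $S=\emptyset$ and $D=\{k\}$ shows that

$$\tau=\min_k\big(a-(A\Gamma^{\{k\}}A)_{kk}\big). \tag{6}$$

### B.2 Pinning One Pixel

Fix $S$ and $k\notin S$. Define $\Delta_k=\Gamma^S-\Gamma^{S\cup\{k\}}$, and set $\Delta_k=0$ for $k\in S$. Define the *response vector* $w$ of $(S,k)$ by $w_k=1$ and $w_i=(\Gamma^{S\cup\{k\}}A)_{ik}$ for $i\ne k$.

**Lemma B.1.** There are a constant $C_1\ge1$ and a number $1\le b\le CB\log B$ such that, for all $S$,

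1. $w_i\le C_1\Gamma^S_{ik}$;
2. $0\le(\Delta_k)_{il}\le C_1\Gamma^S_{ik}\Gamma^S_{kl}$;
3. $\sum_k\Delta_k\ge(\Gamma^S)^2/b$.

*Proof.* All expectations are conditional on $x_S=0$. Let $\mathbb E_0$ denote the further conditioning on $x_k=0$. Put $Y=\sum_iA_{ki}x_i$ and $Z(t)=\mathbb E_0e^{tY}$. The density of $x_k$ is proportional to $e^{-U}Z$. By symmetry and (2), $1\le Z(t)\le e^{\kappa^2\sigma^2t^2/2}$. Therefore

$$\text{the density of }x_k\text{ is at most }Ce^{-2t^2}. \tag{7}$$

Let $\mu_i(t)=\mathbb E[x_i\mid x_k=t]$. This function is odd, and $0\le\mu_i'\le w_i$ by (2). For $t\ge0$ and $i\ne k$, the Griffiths inequality gives

$$Z(t)\mu_i(t)=\mathbb E_0[x_i\sinh(tY)]\ge tw_i.$$

The bound $Z(t)\mu_i(t)\ge tw_i$ also holds for $i=k$. Hence

$$\Gamma^S_{ik}=\mathbb E[x_k\mu_i(x_k)]\ge w_i\,\frac{\int t^2e^{-U(t)}dt}{\int e^{-U(t)+\kappa^2\sigma^2t^2/2}dt},$$

which proves part 1.

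Next let $\psi(t)=\mathbb E[x_ix_l\mid x_k=t]-\Gamma^{S\cup\{k\}}_{il}$, so that $(\Delta_k)_{il}=\mathbb E\psi(x_k)$. The function $\psi$ is even. The Griffiths inequality and (2) give

$$0\le\psi(t)\le\mu_i(t)\mu_l(t)\le w_iw_lt^2.$$

With part 1, this proves part 2 after enlarging $C_1$.

Finally, for any $T>0$, we split according to whether $|x_k|\le T$ and use (7):

$$\mathrm{Cov}(x_ix_l,x_k^2)\le\mathbb E[\psi(x_k)x_k^2]\le T^2(\Delta_k)_{il}+C_2e^{-T^2}\Gamma^S_{ik}\Gamma^S_{kl},$$

for a constant $C_2\ge e$. Sum over $k$, apply (4), and choose $T^2=\log(C_2(1+3gB))$. This gives part 3 with $b=T^2(1+3gB)$. ∎

### B.3 Weakly Interacting Blocks

We call a subsampling factorization *$\varepsilon$-sparse* if, for every $j$, the off-diagonal part of $\Gamma^{S_j}_{D_jD_j}$ has norm at most $\varepsilon$.

**Lemma B.2.** There are constants $\varepsilon_0,\alpha_0>0$ such that every $\varepsilon_0$-sparse factorization is $\alpha_0$-LS. If $\tau>C_1^2\varepsilon$, every $\varepsilon$-sparse factorization is $(\tau-C_1^2\varepsilon)$-CSLC.

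*Proof.* Write $S=S_j$ and $D=D_j$, and take $k\ne l$ in $D$. Let $w$ and $w'$ be the response vectors of $(S,k)$ and $(S\cup\{k\},l)$. Two applications of Lemma B.1(1) give

$$W_{kl}\le A_{kl}+(A\Gamma^{S\cup\{k,l\}}A)_{kl}=\sum_iA_{ki}w'_i\le C_1\sum_iA_{ki}\Gamma^{S\cup\{k\}}_{il}=C_1w_l\le C_1^2\Gamma^S_{kl}.$$

The off-diagonal entries of (5) are thus dominated in absolute value, uniformly in $x$, by a matrix of norm at most $C_1^2\varepsilon$. By (6), the diagonal entries are at least $\tau$. This proves the CSLC statement.

The diagonal entries are also at least $3gx_k^2-K$, with $K=|a|+\kappa^2\sigma^2$. Take a smooth compactly supported function $\chi$ equal to $t^2/2$ on $[-1,1]$. If $R$ is a large enough constant, adding the bounded function $(K+1)R^2\chi(t/R)$ to a one-pixel conditional energy makes its second derivative at least $1$. By the Bakry–Émery and Holley–Stroock criteria, all one-pixel conditionals of $p(x_D\mid x_S)$ satisfy a log-Sobolev inequality with a uniform constant $\rho>0$.

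We now apply Theorem 1 of Otto and Reznikoff (2007). It states that if the one-dimensional conditionals have constant $\rho$, and the mixed second derivatives of the energy are dominated by a symmetric matrix $H$ with zero diagonal and $\|H\|<\rho$, then the joint law has constant $\rho-\|H\|$. We take $\varepsilon_0=\rho/(2C_1^2)$ and $\alpha_0=\rho/2$. ∎

The next lemma is the paving of nonnegative matrices of Berman et al. (1988).

**Lemma B.3.** If $S$ and $D$ are disjoint, $D$ can be split into at most $1+\|\Gamma^S_{DD}\|/\varepsilon$ blocks, on each of which the off-diagonal part of $\Gamma^S$ has norm at most $\varepsilon$.

*Proof.* Let $H$ be the off-diagonal part of $\Gamma^S_{DD}$ and let $r=\lceil\|\Gamma^S_{DD}\|/\varepsilon\rceil$. Treating connected components separately, we may assume that $Hu=\|H\|u$ for a vector $u>0$. Color $D$ with $r$ colors so as to minimize the sum of $u_kH_{kl}u_l$ over pairs of the same color. Recoloring $k$ cannot decrease this sum, so

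$$\sum_{l\text{ of the color of }k}H_{kl}u_l\le\frac{(Hu)_k}r\le\varepsilon u_k.$$

The Schur test concludes. ∎

These blocks can be generated after $S$ in any order, since further pinning decreases all entries.

### B.4 Halving the Covariance

Let $q=\lceil\log N\rceil\ge2$, $\Phi(S)=\mathrm{Tr}[(\Gamma^S)^q]$ and $\lambda_*=eqbC_1^2B$.

**Lemma B.4.** Suppose that $\lambda_*\le\lambda\le\sigma^2N$ and $\Phi(S)\le(2\lambda)^q$. There is a set $D$, disjoint from $S$, such that $\Phi(S\cup D)\le\lambda^q$ and

$$\|\Gamma^S_{DD}\|\le C\Big(b+\sqrt{\frac{B\log N}{\log\lambda}}+\frac{B\log N}{\sqrt\lambda}\Big). \tag{8}$$

*Proof.* Draw $n=\lceil4ebN/\lambda\rceil$ pixels $k_1,\dots,k_n$ independently and uniformly in $\Lambda$, and let $D=\{k_1,\dots,k_n\}\setminus S$. Note that $n/N\le b'/\lambda$, where $b'=4eb+\sigma^2$.

*Step 1: one draw.* Let $S'$ be any set with $\Phi(S')>\lambda^q$. Write $H=\Gamma^{S'}$, with the corresponding matrices $\Delta_k$. We expand $\mathrm{Tr}H^q-\mathrm{Tr}(H-\Delta_k)^q$ as a sum over closed paths. Since $0\le\Delta_k\le H$, we can apply on each path the inequality

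$$1-\prod_r(1-t_r)\ge\sum_rt_r-\sum_{r<s}t_rt_s,\qquad t_r\in[0,1].$$

The linear terms add up to $q\,\mathrm{Tr}(H^{q-1}\Delta_k)$. There are fewer than $q^2/2$ quadratic terms, each of the form $\mathrm{Tr}(H^r\Delta_kH^s\Delta_k)$ with $r+s=q-2$. Lemma B.1(2) says that $\Delta_k\le C_1vv^{\mathrm T}$ with $v=He_k$. Each quadratic term is therefore at most

$$C_1^2(v^{\mathrm T}H^rv)(v^{\mathrm T}H^sv)\le C_1^2\,|v|^2\,v^{\mathrm T}H^{q-2}v\le C_1^2B\,(H^q)_{kk}.$$

The first inequality is Chebyshev's association inequality for the spectral measure of $H\succeq0$ at $v$.

We sum over $k$ and use Lemma B.1(3). The power mean inequality and $N^{1/q}\le e$ give $\mathrm{Tr}H^{q+1}\ge\lambda\Phi(S')/e$. Since $\lambda\ge\lambda_*$,

$$\sum_k\big(\Phi(S')-\Phi(S'\cup\{k\})\big)\ge\Big(\frac{q\lambda}{eb}-\frac{q^2C_1^2B}2\Big)\Phi(S')\ge\frac{q\lambda}{2eb}\Phi(S').$$

*Step 2: all draws.* Let $\Phi_t$ be the potential after $t$ draws. It is nonincreasing in $t$. By Step 1, $\mathbb E[\Phi_t1_{\Phi_t>\lambda^q}]$ is multiplied by at most $e^{-q\lambda/(2ebN)}$ at each draw. Markov's inequality gives

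$$\mathbb P(\Phi_n>\lambda^q)\le2^qe^{-2q}<\tfrac12.$$

*Step 3: interactions within $D$.* Let $\theta^2=2B\log(8N)/\log\lambda$. Split $\Gamma^S=H_1+H_2+H_3$ spectrally. The part $H_3$ holds the eigenvalues above $\sqrt\lambda$, the part $H_2$ holds those in $(\theta,\sqrt\lambda]$, and $H_1$ holds the rest. Then $\|H_1\|\le\theta$. Since $((\Gamma^S)^2)_{kk}\le B$, we have $(H_2)_{kk}\le B/\theta$ and $(H_3)_{kk}\le B/\sqrt\lambda$. Moreover,

$$\|(H_r)_{DD}\|\le\Big\|\sum_{s=1}^nH_r^{1/2}e_{k_s}e_{k_s}^{\mathrm T}H_r^{1/2}\Big\|.$$

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Consider independent positive semidefinite $N\times N$ matrices of norm at most $R$, whose expected sum has norm at most $\mu$. Their sum has norm above $t\ge\mu$ with probability at most $N(e\mu/t)^{t/R}$.

- For $H_2$, take $R=B/\theta$, $\mu=b'/\sqrt\lambda$ and $t=eb'+\theta$. The probability is at most $N\lambda^{-\theta^2/(2B)}=1/8$.
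- For $H_3$, take $R=B/\sqrt\lambda$, $\mu=2b'$ and $t=2e^2b'+R\log(8N)$. The probability is at most $1/8$.

The three failure probabilities add up to less than one. Some draw therefore satisfies both conclusions. ∎

### B.5 Proof of Theorem 2.2

Fix $\varepsilon\in(0,1]$ and let $\lambda_s=2^s\lambda_*$. Initially, $\Phi(\emptyset)^{1/q}\le\mathrm{Tr}\,\Gamma\le\sigma^2N$. Apply Lemma B.4 with $\lambda=\lambda_s$, for all $s\ge0$ such that $\lambda_s\le\sigma^2N$, in decreasing order. There are at most $C\log N$ such stages, and possibly none. At the end $\|\Gamma^S\|\le\lambda_*$, and we take all remaining pixels as a last set.

We split each of these sets with Lemma B.3 and obtain an $\varepsilon$-sparse factorization. Since $\lambda_s\ge2^{s+1}$, (8) bounds its depth by

$$\frac C\varepsilon\Big(\lambda_*+\sum_{0\le s\le C\log N}\Big(b+\sqrt{\frac{B\log N}{s+1}}+2^{-s/2}B\log N\Big)\Big)\le\frac{C'}\varepsilon B^2\log B\,\log N.$$

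Lemma B.2 gives part 1 with $\varepsilon=\min(1,\varepsilon_0)$, and part 2 with $\varepsilon=\min(1,\tau/(2C_1^2))$. ∎

### B.6 Proof of Proposition 2.3

We use the notation of Lemma B.1, with $S=\emptyset$. Let $F=\log Z$, and let $u_4(Y)$ be the fourth cumulant of $Y$ under $\mathbb E_0$. The function $Z$ is even and entire, of order less than $2$. By the Lee–Yang theorem, $Z(t)=\prod_n(1+t^2/t_n^2)$ with real $t_n$. Hence $|u_4(Y)|=12\sum_nt_n^{-4}$ and

$$tF'(t)=\sum_n\frac{2t^2}{t_n^2+t^2}\ge F''(0)\,t^2-\frac{|u_4(Y)|}6\,t^4.$$

The two bounds in (3) give $|u_4(i,l,k,k')|\le6g\sum_w\Gamma_{iw}\Gamma_{lw}\Gamma_{kw}\Gamma_{k'w}$, also after pinning. Minkowski's inequality then gives $|u_4(Y)|\le6g\kappa^4Q$. Integrating by parts and using $\mathbb Ex_k^4\le3\Gamma_{kk}^2\le3\sqrt Q$, we get

$$1=\mathbb E\big[x_k(U'-F')(x_k)\big]\le(a-F''(0))\,\Gamma_{kk}+3g(1+\kappa^4Q)\sqrt Q.$$

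Thus $a-F''(0)\ge1/(2\Gamma_{kk})\ge Q^{-1/4}/2$, and (6) concludes. ∎

### B.7 Proof of Corollary 2.4

The marginal energy of $x_{S_{j-1}}$ has zero gradient at the origin. By (5), once its quartic terms are subtracted, its Hessian has norm at most $|a|+\kappa+\kappa^2\sigma^2N$. The Fisher information of white noise relative to $p(\cdot\mid x^{(j)})$ is therefore at most $CN^3$, on average over $x^{(j)}\sim p$. The log-Sobolev inequality bounds the average KL divergence at time $T$ by $CN^3\alpha^{-1}e^{-2\alpha T}$.

We couple the exact and approximate samplers level by level, until they first differ. This bounds $\mathrm{TV}(\hat p,p)$ by the sum of the conditional total variation errors, averaged under $p$. Pinsker's inequality concludes. ∎

## C. Proofs of Section 3

Let $G(i-k)$ be the increasing limit of $\Gamma_{ik}$ as $\Lambda\uparrow\mathbb Z^d$. It is summable exactly when $\beta<\beta_c$ (Aizenman et al., 1987; Simon, 1980). In that case, the infrared bounds hold (Fröhlich et al., 1976, 1978; see Panis, 2023, Section 3):

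$$0\le\hat G(\omega)\le\frac C{\beta|\omega|^\eta},\qquad\text{and}\qquad G(i)\le\frac C{\beta(1+|i|)^{d-2}}\ \text{ if }\eta=2,\ d\ge3. \tag{9}$$

Here $C$ depends only on $(d,\eta)$. By Parseval's identity, $\sum_iG(i)^2\le C/\beta^2$ if $d>2\eta$. This bound and the pointwise bound extend to $\beta_c$ by monotone convergence. For every $\beta\le\beta_c$, $\Gamma$ is dominated by the critical $G$.

Suppose now that $a>0$, $g\le1$ and $d>\eta$. Then

$$c\le\beta_c\le C,\quad\text{with constants independent of }g. \tag{10}$$

Indeed, if $\kappa<a$, the energy is uniformly convex and there is no spontaneous magnetization. Conversely, $G(0)$ is at least the variance of the density proportional to $e^{-U}$, which is bounded below. By (9), it is at most $C/\beta$ for all $\beta<\beta_c$.

### C.1 Proof of Theorem 3.1

In case 1, $\|\Gamma\|$ is bounded. We apply Lemma B.3 to $D=\Lambda$, and then Lemma B.2.

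The bounds above give $B\le C$ in case 2 and $B\le C\log L$ in case 3. We apply Theorem 2.2.

For cases 4 and 5, let $\Lambda=\{1,\dots,L\}^d$, and let $T_r$ be the set of pixels with some coordinate divisible by $2^r$. Pinning $T_{r+1}$ splits the field into independent boxes of side less than $2^{r+1}$. Each box meets $T_r$ in at most $d$ hyperplanes. The restriction of $\Gamma^{T_{r+1}}$ to $T_r\setminus T_{r+1}$ thus has row sums at most $C2^{r(d-1)}$. If $d=3$ and $\beta\le\beta_c$, (9) improves this to $C2^r$. We apply Lemmas B.3 and B.2, and sum over $2^r\le L$.

In cases 2–4, (9) and (10) bound $Q$ and $\kappa$ uniformly in $L$, $g\le1$ and $\beta\le\beta_c$. For small $g$, Proposition 2.3 gives $\tau\ge c$. The CSLC parts of Theorem 2.2 and Lemma B.2 then apply. ∎

### C.2 Verification of (W)

By duality, (W) states that $|(\mathrm{Id}-P_j)(\phi|_\Lambda)|\le|\phi|/2$ for every $\phi\in\ell^2(\mathbb Z^d)$ with spectrum in $|\omega|\le c_w2^{-j}$.

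For compactly supported wavelets, $P_j$ preserves constants and its kernel has range $O(2^j)$. On cubes of side $2^j$ at distance at least $C2^j$ from the boundary, the Poincaré inequality bounds the total squared error by $C4^j|\nabla\phi|^2\le Cc_w^2|\phi|^2$. The remaining squared error is controlled by the energy of $\phi$ in $2d$ slabs of width $O(2^j)$. This energy is at most $Cc_w|\phi|^2$, by the Cauchy–Schwarz inequality in the normal frequency. The slab bound also covers $j=J+1$. It remains to take $c_w$ small.

### C.3 Proof of Theorem 3.2

The Hessian of $-\log p(x\mid y^{(0)})$ is at least $(a-\kappa+M)\,\mathrm{Id}$. With (10), this proves the first claim.

Let $\Gamma_s$ and $G_s$ be the covariances in finite and infinite volume, at the inverse temperature $\beta_c$, after replacing $a$ by $a+s$ with $s>0$. Let $B$ now denote a bound on the critical bubble that is uniform in $\Lambda$ and $g\le1$. Put $\delta=3gB$, which tends to zero with $g$. We assume $\delta\le1$.

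*Step 1: all frequencies.* Inequality (4) reads

$$(1+\delta)^{-1}\Gamma_s^2\le-\partial_s\Gamma_s\le\Gamma_s^2.$$

Testing it on the positive top eigenvector gives $\partial_s\|\Gamma_s\|\le-\|\Gamma_s\|^2/(1+\delta)$. Hence $\|\Gamma_s\|\le(1+\delta)/s$, and in the limit

$$\sum_iG_s(i)=\|G_s\|\le\frac{1+\delta}s. \tag{11}$$

In particular, (9) applies to $G_s$. We integrate the differential inequality in $s$ and let $\Lambda\uparrow\mathbb Z^d$. For $s<s'$,

$$0\le\int_s^{s'}G_u*G_u\,du-(G_s-G_{s'})\le\delta\int_s^{s'}G_u*G_u\,du.$$

Taking Fourier transforms and using (11), we see that $s\mapsto\hat G_s(\omega)$ is locally Lipschitz, with

$$\partial_s\hat G_s\le-\hat G_s^2+4\delta/s^2\quad\text{almost everywhere}. \tag{12}$$

*Step 2: high frequencies.* Fix $j$ and write $m=m_{j-1}$. By (9) and (10), there is $r\in(0,1]$, depending on $M$ but not on $j$, $L$ or $g$, such that $\hat G_s(\omega)\le1/(rm)$ for all $s>0$ and $|\omega|>c_w2^{-j}$.

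For such a frequency, let $s_0=rm/2$ and $\zeta(s)=\hat G_s-(s+s_0)^{-1}$. Then $\zeta(s_0)\le0$, and (12) gives

$$\zeta'\le-\big(\hat G_s+(s+s_0)^{-1}\big)\zeta+4\delta/s^2.$$

Hence $\zeta(m)\le4\delta/s_0$. We choose $g_0$ so that $\delta\le r^2/96$, and obtain

$$m\hat G_m(\omega)\le\frac2{2+r}+\frac{8\delta}r\le1-\frac r4. \tag{13}$$

*Step 3: arbitrary conditioning.* Let $w=x+m^{-1/2}z$, with $z$ a standard Gaussian vector, and let $\Sigma$ be the covariance of $x$ given $w$. This conditional law is a $\varphi^4$ model with parameter $a+m$ and external field $mw$. By (2) and the Griffiths inequality, $0\le\Sigma\le G_m$.

For $f\in\mathbb R^\Lambda$, let $f^*$ be the vector with entries $|f_i|$. Keeping only the positive products,

$$f^{\mathrm T}\Sigma f\le\sum_{i,k}G_m(i-k)(f_if_k)_+=\tfrac12\big(f^{*\mathrm T}G_mf^*+f^{\mathrm T}G_mf\big).$$

Let $\Pi$ be the Fourier projector of $\ell^2(\mathbb Z^d)$ onto $|\omega|>c_w2^{-j}$. By (11) and (13),

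$$m\,f^{\mathrm T}\Sigma f\le(1+\delta)|f|^2-\tfrac r8|\Pi f|^2.$$

*Step 4: the conditional Hessian.* Let $m'=m/(2^\eta-1)\ge m/3$, and let $y=P_j(w+m'^{-1/2}z')$ with an independent standard Gaussian $z'$. The pair $(P_{j-1}w,y)$ has the law of $(y^{(j-1)},y^{(j)})$. Moreover,

$$H:=-\nabla_w^2\log p(w\mid y)=m\,\mathrm{Id}-m^2\Sigma+m'P_j.$$

Write $f_0=P_jf$ and $f_1=f-f_0$. By (W), $\frac{\sqrt3}2|f_1|\le|\Pi f_1|\le|\Pi f|+|f_0|$. Consequently $|f|^2\le4(|\Pi f|^2+|f_0|^2)$, and

$$\frac{f^{\mathrm T}Hf}m\ge\frac r8|\Pi f|^2+\frac13|f_0|^2-\delta|f|^2\ge\frac r{48}|f|^2.$$

Thus $(rm/48)\,\mathrm{Id}\preceq H\preceq(m+m')\,\mathrm{Id}$. Both bounds pass to the marginal $P_{j-1}w$. For the lower bound, this is a theorem of Brascamp and Lieb (1976). For the upper bound, the marginal Hessian is an averaged block of $H$ minus a covariance. ∎

## D. Proof of Theorem 4.1

We first show that each factor can increase a conditional variance by a limited ratio only.

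**Lemma D.1.** Consider an $\alpha$-LS factorization and let $\Xi=|\nabla E|^2$. If the factorization is $\alpha$-CSLC, one may instead take $\Xi=\|\nabla^2E\|$. For every smooth Lipschitz function $f$ and every $R>0$,

$$\mathrm{Var}f\le\frac{(1+2R/\alpha)^J}R\Big(\mathbb E|\nabla f|^2+\|f\|_{L^4}^2\,\|\Xi1_{\Xi>R}\|_{L^2}\Big).$$

*Proof.* A subscript $j$ denotes conditioning on $x^{(j)}$. Let $f_j=\mathbb E_jf$ and $v_j=\mathbb E\,\mathrm{Var}_jf$, so that $v_0=0$ and $v_J=\mathrm{Var}f$. The log-Sobolev inequality implies the Poincaré inequality, hence

$$v_j-v_{j-1}=\mathbb E\,\mathrm{Var}_jf_{j-1}\le\alpha^{-1}\mathbb E|\nabla_{\bar x^{(j)}}f_{j-1}|^2.$$

For a unit vector $u$ in the space of $\bar x^{(j)}$,

$$\partial_uf_{j-1}=\mathbb E_{j-1}\partial_uf-\mathrm{Cov}_{j-1}(f,\partial_uE).$$

We claim that $\mathrm{Var}_{j-1}(\partial_uE)\le\mathbb E_{j-1}\Xi$. This is clear for the first choice of $\Xi$. For the second, the conditional energy has second derivative $\mathbb E_{j-1}\partial_u^2E-\mathrm{Var}_{j-1}(\partial_uE)$ along $u$, and this is nonnegative. It follows that

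$$|\nabla_{\bar x^{(j)}}f_{j-1}|^2\le2\,\mathbb E_{j-1}|\nabla f|^2+2\,\mathrm{Var}_{j-1}(f)\,\mathbb E_{j-1}\Xi.$$

We use $\Xi\le R+\Xi1_{\Xi>R}$ and the Cauchy–Schwarz inequality. If $\mathcal E$ denotes the last bracket in the statement, we obtain $v_j\le(1+2R/\alpha)v_{j-1}+2\mathcal E/\alpha$. Iterating proves the lemma. ∎

By (7), $\mathbb P(\max_i|x_i|>t)\le CNe^{-t^2}$. We use this to control the tail of $\Xi$.

**Ordered phase.** Let $m_*>0$ be the spontaneous magnetization, and let $\bar m=N^{-1}\sum_ix_i$. Theorem 1.1 of Gunaratnam et al. (2025) gives, for every $d\ge2$, $\beta>\beta_c$ and large odd $L$,

$$\mathbb P(|\bar m|\le m_*/2)\le e^{-cL^{d-1}}.$$

Let $f$ be a fixed smooth odd function of $\bar m$, with values in $[-1,1]$, equal to $\mathrm{sign}(\bar m)$ when $|\bar m|\ge m_*/2$. Then $\mathrm{Var}f\ge1/2$ and $\mathbb E|\nabla f|^2\le Ce^{-cL^{d-1}}$.

We have $\Xi=|\nabla E|^2\le CN(1+\max_i|x_i|^6)$. For $R=C'N^4$ with $C'$ large, this gives $\|\Xi1_{\Xi>R}\|_{L^2}\le e^{-cN}$. Lemma D.1 yields $(1+2C'N^4/\alpha)^J\ge c\,e^{cL^{d-1}}$, which proves part 1.

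**Critical point.** We use the standard consequence of the Simon–Lieb inequality (Simon, 1980; Lieb, 1980; Brydges et al., 1982). At $\beta_c$, the free-boundary covariance on $\{-r,\dots,r\}^d$ satisfies $\sum_{|i|_\infty=r}\Gamma_{0i}\ge c$, for every $r$. By the Griffiths inequality, each row of $\Gamma$ indexed by a pixel at distance at least $L/4$ from the boundary then has sum at least $cL$. Testing on the constant vector gives

$$\|\Gamma\|\ge cL. \tag{14}$$

Take $f=u^{\mathrm T}x$, where $u$ is a unit top eigenvector of $\Gamma$. Then $|\nabla f|=1$ and $\|f\|_{L^4}^2\le CN$. We have $\Xi=\|\nabla^2E\|\le C(1+\max_ix_i^2)$. For $R=C'\log N$ with $C'$ large, this gives $\|\Xi1_{\Xi>R}\|_{L^2}\le1/N$. Lemma D.1 and (14) yield $(1+2C'\alpha^{-1}\log N)^J\ge cL$, which proves part 2. ∎
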